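# On the Limits of Kernel Smoothing for High-Dimensional, Sparse Binary Data under Total Variation Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grund and Hall (*J. Multivariate Anal.* **44** (1993), 321–344) showed that kernel smoothing of $m$-variate binary data can be very effective when the sample size $n$ is $2^{m-o(m)}$. We determine how far $n$ can be reduced when error is measured in total variation. The distribution is arbitrary, the kernel is any probability distribution that is a nonincreasing function of Hamming distance, and the benchmark is the best linear shrinkage of the cell frequencies towards the uniform distribution. Let $m,n\to\infty$ with $\log n=m^{\gamma+o(1)}$ and $\log n=o(m)$. Up to a vanishing additive error, the greatest factor by which smoothing can reduce risk is exactly $e$ when $0<\gamma<\frac12$. For every $\gamma<1$ it lies between $(1-\gamma)^{-1}$ and $(1-\gamma)^{-1}+3$. For Aitchison and Aitken's kernel it is exactly 2 when $\gamma=0$, which includes polynomial sample sizes. There are distributions for which smoothing is consistent and shrinkage is not if and only if $\gamma=1$. The lower bounds on risk extend to all data-driven choices of kernel when $n/m\to\infty$.

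*AMS subject classifications:* 62G05, 62H17.

*Key words and phrases:* binary data, hypercontractivity, kernel estimator, lower bound, shrinkage, sparseness, total variation.

## 1. INTRODUCTION

A sample of $n$ binary vectors of length $m$ leaves most of the $2^m$ cells empty unless $n$ is enormous. The kernel estimator of Aitchison and Aitken [1] fills the empty cells by sharing each observation among its neighbours. A cruder remedy is to shrink the cell frequencies towards the uniform distribution, as in Fienberg and Holland [6]. Since shrinkage ignores which cells are close to which, a comparison of the two methods measures the value of neighbourhood information.

Grund and Hall [7] analysed the kernel estimator with $m$ and $n$ increasing together. Within certain models they proved that it can beat the cell frequencies by an unbounded factor in mean summed squared error, even when $n/2^m\to0$. However, their formulae for the minimum risk (Theorems 2.2 and 2.4 of [7]) require

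$$\log n\ge m\log 2-o(m^{2/3}).\tag{1.1}$$

This leaves open whether a more favourable distribution, or a better kernel, would give large gains from much sparser data.

We answer that question for total variation loss. This loss controls the error in the estimated probability of every event, and hence the excess error of plug-in discrimination rules (Devroye and Györfi [4]). We allow every distribution, and every nonnegative kernel that is a nonincreasing function of Hamming distance.

The answer depends on the exponent $\gamma$ in $\log n=m^{\gamma+o(1)}$. If $\gamma=1$, then even with $\log n=o(m)$ there are distributions for which Aitchison and Aitken's estimator is consistent, while every estimator that treats empty cells alike has loss tending to 1. Thus unbounded gains persist far below (1.1). If $\gamma<1$ they are impossible, because

$$\text{risk of the best shrinkage estimator}\ \le\ C\times\text{risk of the kernel estimator}+o(1)$$

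uniformly over distributions and kernels. We give a variational formula for the best constant, valid for all but countably many $\gamma\in(0,1)$. The constant equals $e$ throughout $0<\gamma<\frac12$, is at least 3 when $\gamma>\frac12$, and grows like $(1-\gamma)^{-1}$. For Aitchison and Aitken's family at polynomial sample sizes it equals 2.

Section 2 states the lower bound and the examples that match it. Section 3 treats kernels chosen from the data. Section 4 shows that none of the conditions on the kernel can be dropped, and relates the examples to the anisotropic model of [7]. The Appendix contains the proofs.

Lower bounds on $L^1$ risk that hold for every density go back, on the real line, to Devroye and Penrod [5]. We know of no earlier bound of that kind for binary data of increasing dimension. General distance-based weights for binary data were studied in fixed dimension by Hall [8]. Biroli and Mézard [2] analyse Euclidean kernel estimators for particular classes of densities when $\log n$ is proportional to dimension. Raginsky *et al.* [15] obtain squared error bounds on the cube by thresholding Walsh coefficients, under sparsity assumptions. Valiant and Valiant [16] show how to attain, up to an additive $o(1)$, the least $L^1$ risk available without using cell labels. Our comparison has the same additive form, but concerns what the labels can add.

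The main analytic tool is Bonami's inequality [3]. Its application to small sets follows Kahn *et al.* [10]. Refined inequalities for spherical averages and small sets are given by Polyanskiy [13] and by Polyanskiy and Samorodnitsky [14]. The new step is a reduction of the statistical problem to the lifetime of a killed random walk.

## 2. PROPERTIES OF MEAN TOTAL VARIATION ERROR

### 2.1. Summary

Subsection 2.2 defines the estimators and the greatest gain available from a class of kernels. Subsection 2.3 introduces a one-dimensional extremal problem. Subsection 2.4 shows that this problem governs the gain.

### 2.2. Definition of Estimators

Let $\mathscr I=\{0,1\}^m$, with addition modulo 2, and let $|x|$ be the number of ones in $x$. Write $u$ for the uniform distribution on $\mathscr I$, and $\sigma_j$ for the uniform distribution on $\{x:|x|=j\}$. For a function $\nu$ on $\mathscr I$ put $\nu(A)=\sum_{x\in A}\nu(x)$ and $\|\nu\|=\sum_x|\nu(x)|$. Convolution is denoted by $*$. The total variation distance between distributions is

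$$d(q,p)=\tfrac12\|q-p\|=\sum_x\{p(x)-q(x)\}_+ .$$

Let $X_1,\dots,X_n$ be independent with distribution $p$, and let $\tilde p$ be the vector of cell frequencies. Let $\mathscr K$ be the class of probability distributions $K$ on $\mathscr I$ for which $K(z)$ is a nonincreasing function of $|z|$. The kernel estimator and its risk are

$$\hat p_K(x)=(K*\tilde p)(x)=n^{-1}\sum_{i=1}^nK(x+X_i),\qquad R(K,p)=E\,d(\hat p_K,p).$$

Aitchison and Aitken's family $\mathscr A\subset\mathscr K$ consists of the kernels $K_\theta(z)=\theta^{|z|}(1-\theta)^{m-|z|}$, $0\le\theta\le\frac12$. The benchmark is

$$R_0(p)=\min_{0\le a\le1}E\,d\{(1-a)\tilde p+au,\ p\}.$$

Throughout, $m\to\infty$, and $n$, $p$ and $K$ may depend on $m$. We assume that

$$n\to\infty,\qquad \log n=o(m),\qquad \frac{\log\log n}{\log m}\to\gamma\in[0,1].\tag{2.1}$$

When $\gamma<1$ we put $\beta=(1-\gamma)^{-1}$. The *greatest gain* of a class $\mathscr C$ of kernels is

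$$\Gamma(\mathscr C)=\inf\Big\{C>0:\ \limsup_{m\to\infty}\ \sup_{p}\ \sup_{K\in\mathscr C}\,\{R_0(p)-C\,R(K,p)\}\le0\Big\},$$

with $\inf\emptyset=\infty$.

Call a sequence of distributions *elusive* if $n\max_xp(x)\to0$ and there are sets $U$ with $p(U)\to1$ and $u(U)\to0$. If $p$ is elusive, then any probability vector $q$ that is constant on the empty cells satisfies

$$1-d(q,p)=\sum_x\min\{p(x),q(x)\}\le n\max_xp(x)+p(U^c)+\frac{\#U}{2^m-n}\to0 .$$

In particular $R_0(p)\to1$. A distribution is *exchangeable* if $p(x)$ depends only on $|x|$.

### 2.3. An Extremal Problem

For $\alpha>1$, call a sequence $(s_1,\dots,s_k)$ of positive numbers *$\alpha$-admissible* if

$$s_1+\dots+s_i\le\alpha s_i\qquad(1\le i\le k).$$

The empty sequence is admissible. Define

$$G(\alpha)=\sup\ \sum_{k=0}^\infty P\{(\xi_1,\dots,\xi_k)\text{ is }\alpha\text{-admissible}\},$$

where the supremum is over independent, identically distributed, positive random variables $\xi_i$. The function $G$ is nondecreasing.

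**LEMMA 2.1.** *For $\alpha>1$ we have $\lfloor\alpha\rfloor+1\le G(\alpha)\le\alpha+3$. For $1<\alpha<2$ we have $G(\alpha)=e$.*

### 2.4. Bounds on the Gain from Smoothing

The first theorem makes no assumption about $p$.

**THEOREM 2.1.** *Assume (2.1) with $\gamma<1$, and fix $\alpha>\beta$.*

(I) *Uniformly over all distributions $p$ and all $K\in\mathscr K$,*

$$R_0(p)\le G(\alpha)\,R(K,p)+o(1).$$

(II) *If also $\alpha<2$, then uniformly over all $p$ and all $K\in\mathscr A$,*

$$R_0(p)\le\{2+2e(\alpha-1)\}\,R(K,p)+o(1).$$

The next two theorems supply examples.

**THEOREM 2.2.** *Assume (2.1) with $0<\gamma<1$. Fix $1<\alpha<\beta$ and $0<C<G(\alpha)$. There are an elusive sequence of exchangeable distributions $p$, and kernels $K\in\mathscr K$ supported on a ball of fixed radius, such that $\limsup R(K,p)\le1/C$.*

**THEOREM 2.3.** *Assume (2.1). Put $\rho=\{(\log n)/(2m)\}^{1/2}$ and $\theta=(1-\rho)/2$, and let $J=J(m)$ be positive integers with $m\rho^{2(J-1)}\to\infty$. There is an elusive sequence of exchangeable distributions such that, for large $m$,*

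$$R(K_\theta,p)\le J^{-1}+n^{-1/4}.$$

*One may always take $J=2$. One may take $J=\lceil\beta\rceil$ if $\gamma<1$, and $J=\lfloor\log m/\log\rho^{-2}\rfloor\to\infty$ if $\gamma=1$.*

Since $R_0(p)\to1$ for elusive sequences, the three theorems and Lemma 2.1 give the following.

**COROLLARY 2.1.** *Assume (2.1).*

(I) *If $0<\gamma<1$, then $G(\beta-)\le\Gamma(\mathscr K)\le G(\beta+)$. In particular,*

$$\Gamma(\mathscr K)=e\qquad\text{for }0<\gamma<\tfrac12 .$$

(II) *If $0\le\gamma<1$, then $\lceil\beta\rceil\le\Gamma(\mathscr A)\le\Gamma(\mathscr K)\le\beta+3$.*

(III) *If $0\le\gamma<\frac12$, then $2\le\Gamma(\mathscr A)\le2+2e\gamma/(1-\gamma)$. In particular, $\Gamma(\mathscr A)=2$ when $\gamma=0$.*

(IV) *Sequences with $R(K,p)\to0$ and $R_0(p)\not\to0$ exist if and only if $\gamma=1$. This holds for $K\in\mathscr K$ and for $K\in\mathscr A$.*

*Remark 2.1.* Suppose that $p$ is elusive and $\gamma<\frac12$. Then every kernel in $\mathscr K$ has risk at least $e^{-1}-o(1)$, and for $0<\gamma<\frac12$ the constant $e^{-1}$ is best possible. For $\mathscr A$ and $\gamma=0$, the corresponding sharp constant is $\frac12$.

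*Remark 2.2.* The appearance of $G$ can be explained informally. A kernel estimator moves each observation by a random jump, so it is accurate when most of $p$ is reproduced from other parts of $p$. The part that is not reproduced acts as a source, and its mass is the risk. Among sparsely observed cells, a jump of length $j$ is useful only if the total distance travelled, including that jump, is at most about $\beta j$. Otherwise the sample is too thin to cover the destination. The mass that can be sustained is therefore at most the source multiplied by the mean lifetime of an admissible sequence. For $\beta<2$ the jumps must increase, which gives $\sum1/k!=e$.

*Remark 2.3.* For $0<\gamma<\frac12$ the examples are explicit. Fix $h$, and let $B$ be a large integer. Take $K$ to be the equal mixture of the uniform distributions on balls of radii $B,B^2,\dots,B^h$. With $r$ the largest integer below $m/2$ such that $\binom mr\le n$, take

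$$p=(1+h^{-1})^{-h}\sum_{I\subseteq\{1,\dots,h\}}h^{-\#I}\,\sigma_{r+2+\sum_{i\in I}B^i}.$$

The proof of Theorem 2.2 gives $R(K,p)\le(1+h^{-1})^{-h}+o(1)$. This kernel acts on many scales at once. Aitchison and Aitken's family cannot always match it, since $\Gamma(\mathscr A)<e=\Gamma(\mathscr K)$ for $0<\gamma\le0.1$.

*Remark 2.4.* Because $G$ is monotone, $\Gamma(\mathscr K)=G(\beta)$ for all but countably many $\gamma\in(0,1)$. We have no closed form for $G$ on $[2,\infty)$, and at $\gamma=0$ we obtain only $2\le\Gamma(\mathscr K)\le e$. The additive $o(1)$ also means that the results do not compare rates of convergence when both risks tend to zero.

## 3. PROPERTIES OF DATA-DRIVEN SMOOTHING

Grund and Hall select $\theta$ by cross-validation. The next result shows that no selection rule escapes Theorem 2.1, even if it uses both the sample and the true distribution.

**THEOREM 3.1.** *Suppose that $\mathscr C=\mathscr K$ and $n/m\to\infty$, or that $\mathscr C=\mathscr A$ and $n/\log m\to\infty$. Then*

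$$\sup_pE\sup_{K\in\mathscr C}|d(\hat p_K,p)-R(K,p)|\to0 .$$

*Consequently, under this additional condition, the bounds of Theorem 2.1 for the class $\mathscr C$ remain valid with $R(K,p)$ replaced by $E\inf_{K\in\mathscr C}d(\hat p_K,p)$.*

Both conditions on $n$ follow from (2.1) when $\gamma>0$.

## 4. DISCUSSION OF THE ASSUMPTIONS

Each of the three properties that define $\mathscr K$ is needed. Let $p_1$ be uniform on the cells with $|x|$ even, and let $p_2$ be uniform on $\{x:x_1=0\}$. Under (2.1), both have $R_0\to\frac12$.

(a) The kernel $K=p_1$ is nonnegative and depends only on $|z|$, but is not monotone. It estimates $p_1$ without error.

(b) The kernel $K=p_2$ is nonnegative and nonincreasing in each coordinate, but is not a function of $|z|$. It estimates $p_2$ without error.

(c) The signed kernel $K(z)=2^{-m}(1+m-2|z|)$ is decreasing in $|z|$ and sums to 1. It projects onto Walsh functions of degree at most one. It is therefore unbiased for $p_2$, and $E\|\hat p_K-p_2\|\le(m/n)^{1/2}$.

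Our examples are exchangeable. They thus have the form of the anisotropic model (2.4) of [7], provided the function $f$ there may vary with $m$. In this sense the model contains asymptotically extremal distributions for our problem.

The lower bound, however, is not obtained by reduction to that model. Theorem 4.1 of [7] proposes such a reduction for squared error, by replacing $p$ with an exchangeable vector whose projections on the eigenspaces of the kernel have the same lengths. That vector need not be nonnegative. For $p_2$ the only candidates are $2^{-m}\{1\pm m^{-1/2}(m-2|x|)\}$, and both take negative values when $m\ge2$. By continuity, the same obstruction occurs for all distributions sufficiently near $p_2$. We therefore work with arbitrary $p$ throughout.

## APPENDIX

### Proof of Lemma 2.1

Write $S_k=\xi_1+\dots+\xi_k$, and let $E_k$ be the event that $(\xi_1,\dots,\xi_k)$ is $\alpha$-admissible. Constant $\xi_i$ give $\sum P(E_k)=\lfloor\alpha\rfloor+1$.

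For the upper bound, put $c=\alpha-1$ and let $q$ be a median of $\xi_1$. Let $\xi_i'=\min(\xi_i,q)$, with partial sums $S_k'$. Then $E\xi_1'\ge q/2$, and Wald's identity gives

$$\sum_{k\ge0}P(S_k'\le x)\le(x+q)/E\xi_1'\qquad(x\ge0).$$

On $E_k\cap\{S_{k-1}\le cq\}$ we have $S_{k-1}'\le c\xi_k'$. Since $\xi_k'$ is independent of $S'_{k-1}$,

$$\sum_{k\ge1}P(E_k,\ S_{k-1}\le cq)\le(cE\xi_1'+q)/E\xi_1'\le c+2 .$$

After the first time that the partial sum exceeds $cq$, admissibility requires every further term to exceed $q$. Hence $\sum_{k\ge1}P(E_k,\ S_{k-1}>cq)\le\sum_{i\ge1}2^{-i}=1$. Adding $P(E_0)=1$ gives $\alpha+3$.

If $\alpha<2$, then $E_k$ implies $\xi_1<\dots<\xi_k$. Thus $P(E_k)\le1/k!$ and $G(\alpha)\le e$. Conversely, let $\xi_1$ be uniform on $\{B,\dots,B^h\}$, where $B>1$ and $B/(B-1)\le\alpha$. Every strictly increasing sequence is then admissible, so

$$G(\alpha)\ge\sum_k\binom hkh^{-k}=(1+h^{-1})^h\to e .\qquad\square$$

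### Proof of Theorem 2.1

It suffices to prove the inequalities along arbitrary sequences $p$ and $K$, and we may pass to subsequences. Write $R=R(K,p)$. The proof has six parts.

#### Part (i): Decomposition of the Kernel

Put $b=\lfloor\beta\rfloor$, and choose $\gamma'$ with

$$\gamma<\gamma'<\min\{b/(b+1),\ 1-1/\alpha\}.$$

Let $\Lambda_0=\lceil m^{\gamma'}\rceil$, and let $\Lambda$ be either $\Lambda_0$ or $10\Lambda_0$. The choice matters only in Part (vi). We have

$$\log(mn)=o(\Lambda),\qquad\Lambda^{b+1}=o(m^b),\qquad\Lambda=o(m^{1-1/\alpha}).\tag{A.1}$$

Let $K^\circ=\min(K,2^{-m}e^\Lambda)$ and $\kappa=K(0)-K^\circ(0)$. Since $d(\hat p_K,\tilde p)\le1-\kappa$, the theorem is immediate if $\kappa\to1$. We therefore assume that $1-\kappa$ is bounded away from zero. Put $F=K^\circ/(1-\kappa)$ and $t=\|F\|$. Then

$$K=\kappa\sigma_0+(1-\kappa)\Big(F+\sum_{j\ge1}\pi_j\sigma_j\Big),\qquad\pi_j\ge0,\quad\sum_j\pi_j=1-t.\tag{A.2}$$

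The function $F$ is nonincreasing in $|z|$, and $F\le2^{-m}e^{2\Lambda}$ for large $m$.

Call $j$ *short* if $1\le j<m/2$ and $\binom mj\le2^me^{-\Lambda}$. If $\pi_j>0$, then $K>2^{-m}e^\Lambda$ on the whole ball of radius $j$. That ball has fewer than $2^me^{-\Lambda}$ points, so $j$ is short.

#### Part (ii): Three Lemmas on Convolution

Write $\nu^\wedge(v)=\sum_z\nu(z)(-1)^{v\cdot z}$ and $\psi_j=\sigma_j^\wedge$. Let $\|\cdot\|_{q}$ be the norm of $L^q(u)$. Bonami's inequality ([3]; see [12, Theorem 9.21]) states that a linear combination $\psi$ of the functions $v\mapsto(-1)^{v\cdot z}$ with $|z|\le j$ satisfies

$$\|\psi\|_q\le(q-1)^{j/2}\|\psi\|_2\qquad(q\ge2).$$

The first lemma is a variant of the standard level-$k$ inequalities [12, Section 9.5].

**LEMMA A.1.** *Let $1\le j_1,\dots,j_k\le m$ have sum $S$. If $0\le w\le2^{-m}e^\lambda$, $\lambda\ge0$ and $\|w\|\le1$, then*

$$\sum_vw(v)\prod_i\psi_{j_i}(v)^2\le\{2e(S+\lambda)/m\}^S.\tag{A.3}$$

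*If $0\le\nu\le M/n$, $\|\nu\|\le1$ and $A\ne\emptyset$, then*

$$\{(\nu*\sigma_{j_1}*\dots*\sigma_{j_k})(A)\}^2\le\frac{M\,\#A}{n}\Big\{\frac{2e(S+\log\#A)}{m}\Big\}^S.\tag{A.4}$$

*Proof.* Put $q=1+\lambda/S$, and note that $\|\psi_j\|_2^2=\binom mj^{-1}\le(j/m)^j$. By Hölder's and Bonami's inequalities, the left side of (A.3) is at most

$$e^{\lambda/q}\Big\|\prod_i\psi_{j_i}^2\Big\|_q\le e^S\prod_i\|\psi_{j_i}\|^2_{2qS/j_i}\le e^S\prod_i\Big(\frac{2qS}{j_i}\cdot\frac{j_i}m\Big)^{j_i}.$$

This is the right side of (A.3).

For (A.4), put $w=2^{-m}(1_A^\wedge)^2/\#A$. Then $\|w\|=1$ and $w\le2^{-m}\#A$. By the Cauchy–Schwarz inequality and Parseval's identity, the left side of (A.4) is at most

$$\Big\{\sum_x\nu(x)^2\Big\}\ \#A\ \sum_vw(v)\prod_i\psi_{j_i}(v)^2 .$$

Now use $\sum\nu^2\le M/n$ and (A.3). $\square$

**LEMMA A.2.** $\|F^{*(b+1)}-t^{b+1}u\|\to0$.

*Proof.* The value of $F^\wedge(v)$ at $|v|=k$ is $f_k=\sum_zF(z)\psi_k(z)$. Since $|\psi_{m-k}|=|\psi_k|$, the Cauchy–Schwarz inequality and (A.3) give

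$$f_k^2,\ f_{m-k}^2\le(6e\Lambda/m)^k\qquad(1\le k\le\Lambda).$$

Let $e_1$ be the first unit vector. Monotonicity of $F$ gives

$$|f_m|\le\sum_{z:z_1=0}\{F(z)-F(z+e_1)\}=f_1 .$$

By Parseval's identity, $\sum_k\binom mkf_k^2\le e^{2\Lambda}$. Hence $f_k^2\le(e^2\Lambda/m)^\Lambda$ for $\Lambda<k<m-\Lambda$. Combining these bounds with $|f_k|\le1$,

$$\|F^{*(b+1)}-t^{b+1}u\|^2\le\sum_{k=1}^m\binom mkf_k^{2b+2}\le2\sum_{k\ge1}\Big\{m\Big(\frac{6e\Lambda}m\Big)^{b+1}\Big\}^k+f_1^2+\Big(\frac{e^4\Lambda}m\Big)^\Lambda .$$

The right side tends to zero by (A.1). $\square$

Fix $M>1$, and call a set $A$ *$j$-small* if $\#A\le Mnj^2\binom mj$.

**LEMMA A.3.** *Fix $k\ge2$. The following hold uniformly over $\nu\ge0$ with $\|\nu\|\le1$, over short $j,j_1,\dots,j_k$, and over the indicated sets $A$.*

(a) *If $\nu\le M/n$ and $\#A\le n$, then $(\nu*\sigma_j)(A)\to0$.*

(b) *If $A$ is $j$-small, then $(\nu*F*\sigma_j)(A)\to0$.*

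(c) *If $\nu\le M/n$, $A$ is $j_k$-small and $j_1+\dots+j_k>\alpha j_k$, then $(\nu*\sigma_{j_1}*\dots*\sigma_{j_k})(A)\to0$.*

*Proof.* In (a), if $j\le\Lambda$ then (A.4) bounds the square of the quantity by $M(4e\Lambda/m)^j$. If $j>\Lambda$, the quantity is at most $n/\binom mj\le n2^{-\Lambda}$.

Next we show that, for fixed $0<c\le\frac14$,

$$(\sigma_l*\sigma_j)(A)\to0\quad\text{uniformly over short }j,\ j\text{-small }A,\ \text{and }cm\le l\le(1-c)m.\tag{A.5}$$

Put $\Delta=m/2-j$. The entropy bound for binomial coefficients gives $\binom mj\ge2^m(m+1)^{-1}e^{-4\Delta^2/m}$. Since $j$ is short, $\Delta^2\ge m\Lambda/5$ for large $m$.

Let $Y$ have distribution $\sigma_l*\sigma_j$. Then $|Y|=j+l-2W$, where $W$ is hypergeometric with mean $jl/m$. Thus $m/2-E|Y|=\Delta(1-2l/m)$ and $\operatorname{var}|Y|\le m$. By Chebyshev's inequality, $|Y|$ lies within $(1-c)\Delta$ of $m/2$ except with probability at most $5/(c^2\Lambda)$.

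For an integer $i$ in that range, comparison of successive binomial coefficients gives

$$\binom mi\ge\binom m{j+\lfloor c\Delta\rfloor}\ge\binom mj(1+\Delta/m)^{\lfloor c\Delta\rfloor}\ge\binom mje^{c\Lambda/20}.$$

Given $|Y|=i$, the vector $Y$ has distribution $\sigma_i$. Therefore

$$P(Y\in A)\le5/(c^2\Lambda)+Mnm^2e^{-c\Lambda/20}\to0,$$

which proves (A.5). Translates of $j$-small sets are $j$-small, so (A.5) survives further convolution with any nonnegative function of mass at most 1.

For (b), note that $F$ is a nonnegative combination of the $\sigma_l$. By Hoeffding's inequality it gives mass at most $2e^{2\Lambda-m/8}$ to $l\notin[m/4,3m/4]$. Now apply (A.5).

For (c), put $S=\sum j_i$, $y=S/m$ and $j=j_k$. Let $C$ denote constants depending only on $\alpha$. Suppose that $y\le1$. Since $j<S/\alpha$,

$$j^2\binom mj\le e^S(e\alpha/y)^{S/\alpha}\le(Cy^{-1/\alpha})^S .$$

Hence $S+\log\#A\le\Lambda+CS\log(e/y)$ for large $m$. By (A.4), the square of the quantity in (c) is at most

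$$M^2\big[Cy^{-1/\alpha}\Lambda/m+Cy^{1-1/\alpha}\log(e/y)\big]^S.\tag{A.6}$$

The first term in the bracket is at most $Cm^{1/\alpha-1}\Lambda=o(1)$. Choose $\varepsilon\in(0,1)$ so that the second is at most $\frac14$ for all $y\le\varepsilon$. On that range the bracket is eventually at most $\frac12$, and it tends to zero uniformly for $S\le m^{1/2}$. Thus (A.6) tends to zero uniformly for $y\le\varepsilon$.

If $y>\varepsilon$, then some $j_i$ with $i<k$ lies between $(1-1/\alpha)\varepsilon m/k$ and $m/2$, and (A.5) applies. $\square$

#### Part (iii): A Balance Inequality

For short $j$, define the $j$-small set

$$A_j=\Big\{x:\ Mnj^2\binom mjp(x)>1\Big\}.$$

Define a positive linear operator by

$$Q\nu=\sum_j\pi_j\,1_{A_j}\cdot(\nu*\sigma_j).$$

It describes a jump of random length $j$, which is killed unless it lands in $A_j$.

Let $\mathscr E$ be the random set of cells $x$ such that, for some short $j$, we have $x\notin A_j$ and some observation is at distance $j$ from $x$. The probability that an observation lies at distance $j$ from $x$ is at most $n\binom mj(p*\sigma_j)(x)$. Hence

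$$E\,p(\mathscr E)\le\sum_j\sum_{x\notin A_j}n\binom mjp(x)\,(p*\sigma_j)(x)\le\sum_{j\ge1}\frac1{Mj^2}\le\frac2M .$$

Outside $\mathscr E$, (A.2) gives $\hat p_K=\kappa\tilde p+(1-\kappa)(F*\tilde p+Q\tilde p)$. So at every cell,

$$(p-\kappa\tilde p)_+\le(p-\hat p_K)_++p1_{\mathscr E}+(1-\kappa)(F*\tilde p+Q\tilde p).$$

Put $\mu=E(p-\kappa\tilde p)_+$, and note that $(1-\kappa)p\le\mu\le p$. Taking expectations,

$$\mu\le\eta_1+(1-\kappa)F*p+Q\mu,\qquad\text{where }\eta_1\ge0,\quad\|\eta_1\|\le R+2/M .$$

Define $\phi=\{\mu-(1-\kappa)F*p\}_+$. Then $\phi\le p$, and

$$\mu\le\phi+(1-\kappa)F*p\le\phi+F*\mu.\tag{A.7}$$

Also $\phi\le\eta_1+Q\mu\le\eta_1+Q(F*\mu)+Q\phi$. Lemma A.3(b) gives $\|Q(F*\mu)\|\to0$. With $\eta=\eta_1+Q(F*\mu)$, we obtain

$$\phi\le\eta+Q\phi,\qquad\|\eta\|\le R+2/M+o(1).\tag{A.8}$$

#### Part (iv): Risk of a Shrinkage Estimator

Let $H=\{x:p(x)>M/n\}$ and $L=\mathscr I\setminus H$, so that $\#H\le n$. Take $a=(1-\kappa)t^{b+1}$ and $\bar p=(1-a)\tilde p+au$. We prove that

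$$R_0(p)\le E\,d(\bar p,p)\le\{\phi(L)+t\phi(H)\}(1+t+\dots+t^b)+M^{-1/2}+o(1).\tag{A.9}$$

On $H$ we have $E|\tilde p-p|\le(p/n)^{1/2}\le M^{-1/2}p$. Moreover $(F*\mu)(H)\le n2^{-m}e^{2\Lambda}\to0$. Using $(1-\kappa)p\le\mu$ and (A.7),

$$E\sum_H(p-\bar p)_+\le a\,p(H)+M^{-1/2}\le t^{b+1}\phi(H)+M^{-1/2}+o(1).\tag{A.10}$$

Now fix $x\in L$. Put $V=\{p(x)-\kappa\tilde p(x)\}_+$ and $v=a2^{-m}$. Since $1-a\ge\kappa$, we have $\{p(x)-\bar p(x)\}_+\le V-\min(V,v)$. With probability at least $1-np(x)$ the cell is empty, and then $V=p(x)\ge\mu(x)$. Therefore

$$E\{p(x)-\bar p(x)\}_+\le\{\mu(x)-v\}_++n2^{-m}p(x).$$

Use the second inequality of (A.7) $b$ times, and then the first. This gives

$$\mu\le\phi+\sum_{k=1}^bF^{*k}*\phi+(1-\kappa)F^{*(b+1)}*p .$$

By Lemma A.2, the last term differs from $au$ by $o(1)$ in norm. Hence

$$E\sum_L(p-\bar p)_+\le\phi(L)+\|\phi\|(t+\dots+t^b)+o(1).$$

Adding (A.10) proves (A.9).

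#### Part (v): Lifetime of the Killed Walk

Let $g_k$ be the sum of $\pi_{j_1}\cdots\pi_{j_k}$ over $\alpha$-admissible sequences of length $k$, with $g_0=1$. Put $g=\sum_kg_k$. We first show that

$$g\,(1+t+\dots+t^b)\le G(\alpha).\tag{A.11}$$

Fix $m$ and an integer $N\ge1$. As $b<\alpha$, we can choose $B>m$ with $Nm+bB\le\alpha B$. Let $\xi_1$ equal $j$ with probability $\pi_j$, and equal $B$ with probability $t$. An admissible sequence of at most $N$ short terms stays admissible when followed by at most $b$ copies of $B$. All sequences obtained in this way are distinct, so $(\sum_{k\le N}g_k)(1+\dots+t^b)\le G(\alpha)$. Letting $N\to\infty$ proves (A.11).

Write $\phi_H=\phi1_H$ and $\phi_L=\phi1_L$. We have $\|Q\phi_H\|\le(1-t)\phi(H)$, and $(Q\phi_L)(H)\to0$ by Lemma A.3(a). Summing (A.8) over $H$ therefore gives

$$t\phi(H)+(Q\phi_H)(L)\le\eta(H)+o(1).$$

Put $\nu=\min(\phi_L,\ \eta+Q\phi_H)$. Then $\nu\le M/n$ and $\|\nu\|\le1$, and

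$$\|\nu\|+t\phi(H)\le\|\eta\|+o(1),\qquad\phi_L\le\nu+Q\phi_L.\tag{A.12}$$

Iterating the second inequality, for any fixed $N$,

$$\phi(L)\le\sum_{k<N}\|Q^k\nu\|+\|Q^N\phi_L\|.$$

Expand $Q^k\nu$ over sequences $(j_1,\dots,j_k)$. The function multiplying $\pi_{j_1}\cdots\pi_{j_k}$ has mass at most $\|\nu\|$. For every $i\le k$ its mass is also at most $(\nu*\sigma_{j_1}*\dots*\sigma_{j_i})(A_{j_i})$. By Lemma A.3(c), this mass is uniformly $o(1)$ over sequences that are not admissible. Hence $\|Q^k\nu\|\le g_k\|\nu\|+o(1)$. In the same way, $\|Q^N\phi_L\|\le g_N+o(1)$.

The $g_k$ are nonincreasing, so $g_N\le G(\alpha)/N$ by (A.11). Since $N$ is arbitrary, $\phi(L)\le g\|\nu\|+o(1)$. As $g\ge1$, (A.8) and (A.12) yield

$$\phi(L)+t\phi(H)\le g\,(R+2/M)+o(1).$$

Insert this in (A.9). The quantities $g$ and $t$ do not depend on $M$, which may be taken arbitrarily large. Therefore

$$R_0(p)\le g\,(1+t+\dots+t^b)\,R+o(1).\tag{A.13}$$

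Together with (A.11), this proves (I).

#### Part (vi): Aitchison and Aitken's Kernel

Now let $\beta<\alpha<2$, so that $b=1$. Let $K=K_\theta$ and $\rho=1-2\theta$. We bound $g(1+t)$ in two cases.

*Case A:* $m\rho^2\le5\Lambda_0$. Take $\Lambda=10\Lambda_0$. Then

$$\|K-K^\circ\|\le e^{-\Lambda}2^m\sum_zK(z)^2=e^{-\Lambda}(1+\rho^2)^m\to0 .$$

So $t\to1$ and $g\le\sum_k(1-t)^k\to1$. Thus $g(1+t)\to2$.

*Case B:* $m\rho^2>5\Lambda_0$. Take $\Lambda=\Lambda_0$. Since $\{(1+\rho)^{1/2}+(1-\rho)^{1/2}\}/2\le1-\rho^2/8$,

$$\|K^\circ\|\le e^{\Lambda/2}\sum_z\{2^{-m}K(z)\}^{1/2}\le e^{\Lambda/2-m\rho^2/8}\to0 .$$

Recall that $1-\kappa$ is bounded away from zero. Hence $t\to0$, and $(\pi_j)$ is within $o(1)$ in $\ell^1$ of the law of $\xi$, a binomial $(m,\theta)$ variable $Z$ conditioned to be positive.

Put $P_+=P(Z\ge1)$, and let $Z'$ be binomial $(m+1,\theta)$. Conditioning on the position of the first success shows that $P(Z'\ge2)\le P_+^2$. Therefore

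$$E(Z^{-1};Z\ge1)\le2E\{(Z+1)^{-1};Z\ge1\}=\frac{2P(Z'\ge2)}{(m+1)\theta}\le\frac{2P_+^2}{m\theta}.$$

As $E\xi=m\theta/P_+$, it follows that $E\xi\,E\xi^{-1}\le2$. For independent copies $\xi_1,\xi_2$ of $\xi$, Markov's inequality gives

$$g_2\le P\{(\alpha-1)\xi_2/\xi_1\ge1\}+o(1)\le2(\alpha-1)+o(1).$$

Admissible sequences are strictly increasing, so $g_k\le g_2/(k-2)!$ for $k\ge2$. Thus $g(1+t)\le2+2e(\alpha-1)+o(1)$.

In both cases, (A.13) proves (II). $\square$

### Proof of Theorem 2.2

Choose a law for the $\xi_i$, and an integer $N$, such that the terms $k\le N$ in the definition of $G(\alpha)$ have sum exceeding $C$. For an integer $h$, put $j_i=\min(\lceil h\xi_i\rceil,h^2)$, so that $j_i/h\to\xi_i$ as $h\to\infty$. Since $\alpha<\beta$, admissibility of $(\xi_1,\dots,\xi_k)$ implies that for all large $h$,

$$2+j_1+\dots+j_i<\beta j_i\qquad(1\le i\le k).\tag{A.14}$$

By Fatou's lemma we may fix $h$ so that the law $(\pi_j)$ of $j_1$ has the following property. Let $\mathscr V$ be the finite set of sequences $v=(j_1,\dots,j_k)$, $0\le k\le N$, that take values in the support of this law and satisfy (A.14). Put $\pi(v)=\prod\pi_{j_i}$ and $S(v)=\sum j_i$. Then

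$$T=\sum_{v\in\mathscr V}\pi(v)>C.$$

The set $\mathscr V$ is closed under deletion of the last term, and none of these objects depends on $m$.

Let $r$ be the largest integer below $m/2$ with $\binom mr\le n$. For large $m$ we have $2^r\le n<\binom m{r+1}\le m^{r+1}$. Since $\gamma>0$, it follows that $r=m^{\gamma+o(1)}$. For each fixed $s\ge2$,

$$n^{-1}\binom m{r+s}\to\infty,\qquad\binom m{r+s}\le n(m/r)^s=n\,m^{s/\beta+o(1)}.\tag{A.15}$$

Define

$$p=T^{-1}\sum_{v\in\mathscr V}\pi(v)\,\sigma_{r+2+S(v)} .$$

This distribution is exchangeable, and it is elusive by (A.15).

Let $K\in\mathscr K$ be the mixture, with weights $\pi_j$, of the uniform distributions on the balls $\{|z|\le j\}$. Put $K'=\sum\pi_j\sigma_j$. The radii are bounded, so $\|K-K'\|=O(m^{-1})$, and it suffices to bound $R(K',p)$.

Label each observation by the component $v$ from which it was drawn, and write $\tilde p=\sum_v\tilde p_v$ accordingly. Take a nonempty member of $\mathscr V$ and write it as $(v,j)$. Put $w=\pi(v)/T$ and $l=r+2+S(v)$. If $|x|=l+j$, then $n\binom mj(\sigma_j*\tilde p_v)(x)$ counts the observations with label $v$ at distance $j$ from $x$. This count is binomial with mean

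$$\lambda=nw\binom{l+j}j\Big/\binom ml=nw\binom{m-l}j\Big/\binom m{l+j}\ \ge\ m^{\,j-\{2+S(v)+j\}/\beta-o(1)}.$$

By (A.14), $\lambda\to\infty$. Also $\binom{m-l}j/\binom mj\to1$. Thus $(\sigma_j*\tilde p_v)(x)$ has mean $\{1-o(1)\}w\sigma_{l+j}(x)$, and its standard deviation is at most $\lambda^{-1/2}$ times its mean. It follows that

$$E\|(w\sigma_{l+j}-\sigma_j*\tilde p_v)_+\|\to0 .$$

Multiply by $\pi_j$ and sum over the nonempty members $(v,j)$ of $\mathscr V$. The terms $\pi_jw\sigma_{l+j}$ add up to $p-T^{-1}\sigma_{r+2}$. The terms $\pi_j\sigma_j*\tilde p_v$ add up to at most $K'*\tilde p$. Hence $R(K',p)\le T^{-1}+o(1)$. $\square$

### Proof of Theorem 2.3

We use the classical Krylov–Bogolyubov device of averaging along an orbit to produce an almost invariant measure. It exploits the familiar absence of a dimension-free spectral gap in $L^1$. For the contrasting behaviour in $L^q$, $1<q<\infty$, see Heilman *et al.* [9].

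Write $P_s=K_{(1-s)/2}$, so that $P_s*P_{s'}=P_{ss'}$ and $K_\theta=P_\rho$. Define

$$p=J^{-1}\sum_{k=0}^{J-1}P_{\rho^k/2}.$$

Then $K_\theta*p-p=J^{-1}(P_{\rho^J/2}-P_{1/2})$, so $d(K_\theta*p,p)\le J^{-1}$. By the Cauchy–Schwarz inequality,

$$E\|\hat p_{K_\theta}-K_\theta*p\|\le\Big\{2^m\sum_x\operatorname{var}\hat p_{K_\theta}(x)\Big\}^{1/2}\le\{(1+\rho^2)^m/n\}^{1/2}\le n^{-1/4}.$$

This proves the risk bound.

To see that $p$ is elusive, note first that $n\max p\le n(3/4)^m\to0$. Under each component of $p$, the weight $|X|$ has mean at most $m/2-m\rho^{J-1}/4$ and variance at most $m/4$. Since $m\rho^{2(J-1)}\to\infty$, Chebyshev's inequality shows that

$$U=\{x:|x|\le m/2-m\rho^{J-1}/8\}$$

satisfies $p(U)\to1$ and $u(U)\to0$.

It remains to check the three choices of $J$. For $J=2$ we have $m\rho^2=\frac12\log n\to\infty$. For $J=\lceil\beta\rceil$ we have $m\rho^{2(J-1)}=m^{1-(J-1)/\beta+o(1)}\to\infty$. If $\gamma=1$, then $\log\rho^{-2}=o(\log m)$, so the third choice diverges, and it satisfies $m\rho^{2(J-1)}\ge\rho^{-2}\to\infty$. $\square$

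### Proof of Theorem 3.1

Put $Z_K=d(\hat p_K,p)-R(K,p)$. Changing one observation changes $Z_K$ by at most $1/n$. The bounded differences inequality [11] therefore gives $E\exp(sZ_K)\le\exp\{s^2/(8n)\}$ for all real $s$. Hence, for any $N$ fixed kernels,

$$E\max|Z_K|\le\{\log(2N)/(2n)\}^{1/2}.$$

Moreover $|Z_K-Z_{K'}|\le\|K-K'\|$.

Fix $0<\varepsilon<1$. A kernel in $\mathscr K$ is determined by the masses it gives to the $m+1$ spheres, and this correspondence preserves $\ell^1$ distance. So $\mathscr K$ has an $\varepsilon$-net of size $N\le(3/\varepsilon)^{m+1}$. Since $\|K_\theta-K_{\theta'}\|\le2m|\theta-\theta'|$, the class $\mathscr A$ has one of size $N\le m/\varepsilon+2$. In either case $\log N=o(n)$, and

$$\sup_pE\sup_{K\in\mathscr C}|Z_K|\le\varepsilon+o(1).$$

Let $\varepsilon\to0$. The final assertion follows because $E\inf_Kd(\hat p_K,p)\ge\inf_KR(K,p)-E\sup_K|Z_K|$. $\square$
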